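# Tight Limits for Mixed Roll-outs in Learning to Search

Claude

*Autonomous unpublished manuscript*

## Abstract

The LOLS algorithm of Chang et al. (2015) scores an action by rolling out with a teacher with probability $\beta$, and with the learned policy otherwise. Its guarantee has an error term that can survive unlimited data. How small can any algorithm make that term?

We set approximation error aside and consider search depth $T$ and fixed $\beta\in(0,1)$. In the worst case, the smallest possible value of the term is $\Theta(T)$ for deterministic policies and $\Theta(T^{2/3})$ for stochastic ones. Part of the term, the *residual*, vanishes at fixed points of training, and these always exist. However, with two actions and a teacher within $\Delta$ of optimal, the smallest residual that can be guaranteed with subexponentially many roll-outs has order
$$\min\{\beta(1+\Delta T),\ (1-\beta)\sqrt T\}.$$
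This value is attained by discarding one of the two kinds of roll-out. Beating it by more than a constant factor takes $2^{\Omega(T)}$ roll-outs. Among the six standard choices of roll-in and roll-out, the one made by LOLS is the only one whose approximate fixed points are hard to find.

## 1 Introduction

A structured predictor outputs many labels that are scored together, such as the tags of a sentence. *Learning to search* produces these labels one decision at a time and trains the decisions by classification (Daumé et al., 2009; Ross et al., 2011; Ross & Bagnell, 2014). It builds each classification example by:

1. *rolling in* to a state with one policy;
2. trying every action at that state;
3. *rolling out* with a second policy, whose final loss becomes the cost of the action.

Either role can be played by a teacher, also called the reference policy, or by the policy being learned. Chang et al. (2015) compare six combinations and recommend one, LOLS. It rolls in with the learned policy and rolls out with a mixture of the two. Their main theorem bounds a combination of regret to the teacher and regret to one-step deviations by an error term $T\delta_N$.

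This term can stay positive for two reasons. The two kinds of roll-out may favor different actions, as Chang et al. point out. Training may also fail to settle on a policy that responds well to the costs it generates itself. A no-regret learner does not rule this out, because the best response changes over time (see Cheng et al., 2018). *Are these weaknesses of one algorithm, or the price of mixing roll-outs?*

We show that both are unavoidable, and we determine their size. Section 3.2 gives the optimal trade-off between the two kinds of roll-out. Section 3.3 gives the threshold below which approaching a fixed point takes exponentially many roll-outs. For the default $\beta=1/2$, this threshold is a positive constant with an optimal teacher and of order $\sqrt T$ with an arbitrary one. Section 4 shows that a computational obstacle remains even when tagging three-word sentences under Hamming loss.

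Chang et al. also prove an exponential lower bound. It concerns *exact* local optima and algorithms that change one decision at a time, and it disappears at inverse-polynomial accuracy (Proposition 1). Ours applies to the same policy class, holds for all algorithms, and persists at a tolerance that can grow with $T$.

The closest later work studies the convergence of imitation learning. Cheng & Boots (2018) show that the last iterate of AggreVaTe can diverge. Cheng et al. (2020) equate small dynamic regret with solving an equilibrium problem. Li & Zhang (2022) prove that small dynamic regret is PPAD-hard in imitation learning, and Anagnostides et al. (2026) prove a related result for performative prediction. Li and Zhang's construction shares one classifier among all steps. If each step has its own classifier, learning from the teacher's costs is easy, so the hardness proved here comes from the mixture. Our roll-out bound also needs no complexity assumption and has a matching upper bound.

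We use the query lower bound of Rubinstein (2016), the imitation-game technique (McLennan & Tourky, 2010; Babichenko, 2016), and exploration distributions from contextual bandits (Abe & Long, 1999; Dudík et al., 2011; Agarwal et al., 2014). The main new tool is a bounded loss that gives $\Omega(T)$ decisions an incentive of order $T^{-1/2}$ each, however the policy randomizes them (Lemma 4).

## 2 Learning to Search

A labeled example, drawn from a fixed distribution, induces a search tree of depth $T$ with $K$ actions at each internal state. Every end state has a loss in $[0,1]$. A state includes the example that generated it. The teacher $\pi^{\rm ref}$ maps states to actions and may read the label. It is *$\Delta$-suboptimal* if, from every state, its loss exceeds the least reachable loss by at most $\Delta$. Every teacher is $1$-suboptimal.

The learner has a finite class $\mathcal H$ of classifiers, which map the features of a state to an action. We assume that $\mathcal H$ contains the $K$ constant maps. A *policy* $\pi=(\pi_1,\dots,\pi_T)$ assigns a distribution on $\mathcal H$ to each step, and the steps draw their classifiers independently. For a distribution $P$ on $\mathcal H$, write $P(a\mid s)=\Pr_{h\sim P}[h(s)=a]$.

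Our upper bounds use the freedom to choose each $\pi_t$ separately. The lower bounds in Section 3 use the *depth-only class*, in which $K=2$ and $\mathcal H$ contains just the two constants. Its deterministic policies are the bit strings in Theorem 4 of Chang et al.

Let $J(\pi)$ be the expected loss of $\pi$, and let $d^t_\pi$ be the law of the state in which it makes decision $t$. Let $Q^\pi(s,a)$ be the expected loss of taking $a$ in $s$ and then following $\pi$. Define $Q^{\rm ref}$ likewise. With learned roll-in, the two kinds of roll-out give the costs
$$C^{\rm ref}_t(\pi,h)=\mathbb E_{s\sim d^t_\pi}Q^{\rm ref}(s,h(s)),\qquad C^{\rm own}_t(\pi,h)=\mathbb E_{s\sim d^t_\pi}Q^{\pi}(s,h(s)).$$
We extend both linearly to distributions over $h$. Neither depends on $\pi_t$. For any family of costs $C$, set
$$\operatorname{gap}(\pi;C)=\sum_{t=1}^T\Big(C_t(\pi,\pi_t)-\min_{h\in\mathcal H}C_t(\pi,h)\Big).$$
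Write $G^{\rm ref}(\pi)$ and $G^{\rm own}(\pi)$ for the gaps under $C^{\rm ref}$ and $C^{\rm own}$. The latter is the regret to one-step deviations.

**Definition 1.** For $\beta\in(0,1)$, the *total gap* and the *residual* of $\pi$ are
$$\Gamma_\beta(\pi)=\beta G^{\rm ref}(\pi)+(1-\beta)G^{\rm own}(\pi),\qquad R_\beta(\pi)=\operatorname{gap}\big(\pi;\ \beta C^{\rm ref}+(1-\beta)C^{\rm own}\big).$$
A policy with zero residual is a *fixed point*.

For iterates $\hat\pi_1,\dots,\hat\pi_N$, the error term of Chang et al. is
$$T\delta_N=\frac1N\sum_{i,t}\mathbb E_{s\sim d^t_{\hat\pi_i}}\Big[\beta\big(Q^{\rm ref}(s,\hat\pi_i)-\min_aQ^{\rm ref}(s,a)\big)+(1-\beta)\big(Q^{\hat\pi_i}(s,\hat\pi_i)-\min_aQ^{\hat\pi_i}(s,a)\big)\Big],$$
where a policy in the second argument of $Q$ stands for its action. Therefore
$$\frac1N\sum_iR_\beta(\hat\pi_i)\ \le\ \frac1N\sum_i\Gamma_\beta(\hat\pi_i)\ \le\ T\delta_N. \tag{1}$$
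The slack in the second inequality is approximation error, which arises when no classifier picks the best action in every state. We exclude it throughout.

The residual is the classification regret of $\pi$ on the data that LOLS generates from $\pi$. Costs are continuous in the policy, so a convergent sequence of iterates with vanishing average regret must converge to a fixed point.

An algorithm may draw examples and call the teacher. It learns about the loss by evaluating it at end states, and each evaluation counts as one *roll-out*. We say that a policy can be found *efficiently* if $\operatorname{poly}(T,K,\log|\mathcal H|,1/\varepsilon,\log(1/\zeta))$ examples, teacher calls and roll-outs suffice with probability $1-\zeta$. Here $\varepsilon\in(0,1]$ is the accuracy parameter. We count computation only in Section 4.

## 3 Theoretical Analysis

Each choice of roll-in and roll-out has its own costs, and hence its own residual. Table 1 shows how small these residuals can be made.

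| roll-in ↓ / roll-out → | Teacher | Mixture | Learned |
|---|---|---|---|
| **Teacher** | $0$ | $0$ | $0$ |
| **Learned** | $0$ | $\Theta\big(\min\{\beta(1+\Delta T),(1-\beta)\sqrt T\}\big)$ | $0$ |

*Table 1. The smallest residual that can be guaranteed efficiently, up to an additive $\varepsilon$, with two actions. LOLS is the lower middle cell.*

### 3.1 The Easy Choices

Five cells are handled by familiar methods: policy search by dynamic programming (Bagnell et al., 2003), forward training (Ross & Bagnell, 2010), and local search.

**Proposition 1.** *In each cell of Table 1 other than that of LOLS, a deterministic policy with residual at most $\varepsilon$ can be found efficiently.*

*Proof.* One roll-in and $K$ roll-outs give an unbiased sample of the step-$t$ cost of every classifier. By Hoeffding's inequality, we can efficiently estimate all these costs to within $\varepsilon/(8T)$.

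With teacher roll-in, the costs at step $t$ depend only on $\pi_{t+1},\dots,\pi_T$. We choose empirical minimizers from the last step to the first. With learned roll-in and teacher roll-out, they depend only on $\pi_1,\dots,\pi_{t-1}$, and we go from first to last.

With learned roll-in and roll-out, $C_t^{\rm own}(\pi,h)$ is the loss of $\pi$ after $\pi_t$ is replaced by $h$. We make such a replacement whenever its estimated gain exceeds $\varepsilon/(2T)$. Each one lowers $J$ by at least $\varepsilon/(4T)$, so there are at most $4T/\varepsilon$ of them. At termination every true gain is below $\varepsilon/T$. ∎

### 3.2 Gap Guarantees

Either of $G^{\rm ref}$ and $G^{\rm own}$ can thus be made small. The next theorem determines how small they can be together. From here on, $c>0$ and $T_0$ denote absolute constants.

**Theorem 1.**

*(a) In every problem and for every $k\in(0,T]$, some policy satisfies*
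$$G^{\rm ref}\le k\qquad\text{and}\qquad G^{\rm own}\le \frac{T}{2\sqrt k}.$$
*A policy with $G^{\rm ref}\le k+\varepsilon$ and $G^{\rm own}\le\frac T2\sqrt{K/k}$ can be found efficiently.*

*(b) For all $T\ge T_0$ and $k\in[1,T]$, there is a problem with the depth-only class in which every policy satisfies*
$$G^{\rm ref}\ge ck\qquad\text{or}\qquad G^{\rm own}\ge \frac{cT}{\sqrt k}.$$
*In the problem for $k=1$, every deterministic policy has $\max\{G^{\rm ref},G^{\rm own}\}\ge cT$.*

**Corollary 1.** *For $T\ge T_0$, the supremum of $\min_\pi\Gamma_\beta(\pi)$ over problems of depth $T$ is*
$$\Theta\Big(\min\big\{\beta T,\ \ \beta^{1/3}(1-\beta)^{2/3}T^{2/3},\ \ (1-\beta)T\big\}\Big).$$
*If the minimum is restricted to deterministic policies, it is $\Theta(\min\{\beta,1-\beta\}T)$. The implied constants are absolute.*

Fix $\beta$. By (1), there are problems on which $\delta_N=\Omega(1)$ for every sequence of deterministic iterates. Randomizing at each step can lower the contribution of the total gap to $O(T^{-1/3})$. No update rule can lower it further in the worst case, even with full knowledge of the problem.

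### 3.3 Hardness of fixed points

The residual behaves differently, because it can always be made zero. Treat step $t$ as a player who chooses a classifier and pays its mixed cost. The costs are multilinear in the policies of the other steps, so the fixed points are exactly the mixed equilibria of this finite game. One exists by Nash's theorem (1951). The question is how closely it can be approached.

Algorithm 1 uses teacher roll-outs only. It favors classifiers that are cheap under the teacher's costs, but keeps some probability on the actions of those that are nearly as cheap. Its selection rule follows the optimization problem of Agarwal et al. (2014). Appendix A shows how to carry out line 3 from samples.

> **Algorithm 1. Randomized forward training**
>
> 1. Set $\lambda=(1-\beta)/(4\sqrt{KT})$ and $\gamma=\varepsilon/(2T\sqrt{KT})$.
> 2. For $t=1,\dots,T$, with $\pi_1,\dots,\pi_{t-1}$ fixed, define
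> $$\Psi_t(P,h)=\beta\big(C^{\rm ref}_t(\pi,P)-C^{\rm ref}_t(\pi,h)\big)+\mathbb E_{s\sim d^t_\pi}\frac{\lambda}{P(h(s)\mid s)+\gamma}.$$
> 3. Choose $\pi_t$ with $\max_h\Psi_t(\pi_t,h)\le\lambda K+\varepsilon/(2T)$, and proceed to the next $t$.

**Theorem 2.** *Suppose the teacher is $\Delta$-suboptimal. Local search with learned roll-outs efficiently finds a policy with*
$$R_\beta\le\beta(1+\Delta T)+\varepsilon.$$
*Algorithm 1 efficiently finds a policy with*
$$R_\beta\le\tfrac12(1-\beta)\sqrt{KT}+\varepsilon.$$

Each of these methods ignores one of the two costs in the mixture. Our main result is that using both costs gains at most a constant factor.

**Theorem 3.** *Let $T\ge T_0$, $\beta\in(0,1)$ and $\Delta\in[0,1]$. Consider any randomized algorithm that makes at most $2^{cT}$ roll-outs and outputs a list of at most $2^{cT}$ policies. There is a problem with the depth-only class and a $\Delta$-suboptimal teacher on which, with probability at least $1-2^{-cT}$, every listed policy has*
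$$R_\beta\ \ge\ c\,\min\{\beta(1+\Delta T),\ (1-\beta)\sqrt T\}.$$

We note four points about this result.

1. It covers LOLS with any update rule, since the list can consist of all iterates. At $\beta=1/2$, even the best of exponentially many iterates can have residual $\Omega(\sqrt T)$.
2. It does not need a poor teacher. The teacher in the construction copies the gold label and has zero loss. When $\Delta=0$, it is optimal from every state.
3. Theorems 2 and 3 match in $T$, $\beta$ and $\Delta$ simultaneously for two actions. We do not know whether the factor $\sqrt K$ is needed for large $K$.
4. Theorems 1 and 3 limit the error term and the convergence of training. They do not say that the averaged policy of LOLS has large loss. That policy draws one iterate for a whole trajectory, and no-regret learning makes it an approximate coarse correlated equilibrium of the game above.

## 4 Sequence Tagging

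The losses behind Theorem 3 are intricate, and Chang et al. remark that their own hard instance does not cover Hamming loss. We now show that mixing is hard for that loss too.

A *tagging problem* is an explicitly listed distribution, with rational weights, over sentences and their gold tags in $\{0,1\}$. Tags are predicted from left to right. The loss is the fraction of wrong tags, and the teacher outputs the gold tag. The class $\mathcal H$ contains all functions of the current word and the previous predicted tag. A policy is specified by its probability of predicting $1$ in each *context*, meaning each triple of position, word and previous tag.

All costs can now be computed exactly and minimized context by context. The five easy cells of Table 1 therefore take time polynomial in the input size and $1/\varepsilon$.

**Theorem 4.** *Fix a rational $\beta\in(0,1)$. Given a tagging problem whose sentences have three words, and given $1/\varepsilon$ in unary, it is PPAD-hard to find a policy with $R_\beta\le\varepsilon$.*

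Here a mixed roll-out gives weight $1$ to the current error and weight $1-\beta$ to later errors. This is the present bias of Phelps & Pollak (1968). Different positions then disagree about the relative cost of two errors, and the proof uses this disagreement to encode a game.

## 5 Proofs of Main Results

The upper bounds rest on the law of total variance, a standard tool in reinforcement learning (e.g., Azar et al., 2013). Fix a policy $\pi$ with trajectory $s_1,a_1,\dots,s_{T+1}$. Let $V(s)$ be its expected loss from $s$, and set $A(s,a)=Q^\pi(s,a)-V(s)$. Then
$$C_t^{\rm own}(\pi,\pi_t)-C_t^{\rm own}(\pi,h)=-\mathbb E\,A(s_t,h(s_t)). \tag{2}$$

**Lemma 1.** *The numbers $\xi_t=\mathbb E\,A(s_t,a_t)^2$ satisfy $\sum_t\xi_t\le1/4$.*

*Proof.* The sequence $V(s_t)$ is a martingale with increments $A(s_t,a_t)$. Its final value lies in $[0,1]$ and so has variance at most $1/4$. ∎

For the lower bounds we use actions $\pm1$. Suppose a decision has mean $\mu$, and action $+1$ costs $d$ more than action $-1$. We call $d$ the *slope* of the decision. The decision contributes
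$$r(\mu,d)=\tfrac12(|d|+\mu d)$$
to the gap, which is $|d|$ times the probability of the worse action. As a function of $d$, this is nonnegative, positively homogeneous and $1$-Lipschitz.

For a function $F$ of independent signs and one of those signs $z$, let $\partial_zF$ be the mean of $F$ with $z$ set to $+1$ minus its mean with $z$ set to $-1$.

The next lemma is a quantitative form of the imitation-game argument. If one decision responds well to a slope and a second imitates the first, then the second also responds well.

**Lemma 2.** *For $\mu,\nu,d\in[-1,1]$, we have $r(\mu,d)\le2r(\nu,d)+r(\mu,-\nu)$.*

*Proof.* Negating all three variables changes no term, so assume $d\ge0$. Then
$$r(\mu,d)=d(1+\nu)\frac{1+\mu}2+d\,\frac{-\nu-\mu\nu}2\le d(1+\nu)+\frac{|\nu|-\mu\nu}2.\qquad∎$$

We next show that the two kinds of roll-out can be given unrelated costs.

**Lemma 3.** *Let $f:\{\pm1\}^{T-1}\to[-1,1]$, and let $g_t:\{\pm1\}^t\to[-1,1]$ for $t<T$. Let $\Delta\in[0,1]$ and $\sigma=\max\{\Delta,1/T\}/16$. There is a problem with the depth-only class and a $\Delta$-suboptimal teacher that has the following properties.*

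*(i) Under any policy, with actions $z_1,\dots,z_T$, step $t<T$ has slope $\sigma\,\partial_{z_t}g_t$ for teacher roll-outs and slope $\frac18\partial_{z_t}f$ for learned roll-outs. Both slopes are zero at step $T$.*

*(ii) The examples and the teacher do not depend on $f$ or the $g_t$. The loss at $z$ can be computed from the label, from $z$, and from the values $f(z_{<T})$ and $g_t(z_{\le t})$ for $t<T$.*

*Proof.* The label $w$ is uniform on $\{\pm1\}^T$, and the teacher plays $w_t$ at step $t$. We first define a function $B(w,z)\in[0,1/4]$ that ignores $w_T$ and $z_T$. If $\Delta\le1/T$, let
$$B(w,z)=\frac1{8T}\sum_{t<T}\mathbf 1[z_t\ne w_t]\,\big(1+g_t(z_{\le t})\big).$$
If $\Delta>1/T$, let $\tau$ be the last $t<T$ with $z_t\neq w_t$, and let
$$B(w,z)=\frac\Delta8\big(1+g_\tau(z_{\le\tau})\big),$$
with $B=0$ when there is no such $t$. Put $\bar B(z)=\mathbb E_wB(w,z)$, and define the loss
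$$\ell(w,z)=\begin{cases}B(w,z)&\text{if }z_T=w_T,\\[2pt] \frac34-\bar B(z)+\frac14f(z_{<T})&\text{otherwise.}\end{cases}$$
The second branch lies in $[1/4,1]$, and $\ell(w,w)=0$. Property (ii) holds because $\bar B(z)$ involves only the values $g_t(z_{\le t})$.

From any internal state the teacher ends in the first branch. If $\Delta\le1/T$, it adds no further terms to $B$, so it is optimal. If $\Delta>1/T$, its loss is at most $\Delta/4$, so it is $\Delta$-suboptimal.

The actions of a depth-only policy are independent of $w$, and $\mathbb E_w\ell(w,z)=\frac38+\frac18f(z_{<T})$. This gives the slopes for learned roll-outs and the claim about step $T$.

Finally, suppose the teacher takes over after $z_{\le t}$, where $t<T$. With probability $1/2$ we have $z_t\ne w_t$, independently of the earlier label bits, and no later step disagrees with $w$. Under either definition of $B$, the expected loss is therefore $\sigma g_t(z_{\le t})$ plus a function of $z_{<t}$. ∎

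We would like $f$ to reward agreement between two blocks $x,y\in\{\pm1\}^n$. The natural choice, $-\frac1n\sum_ix_iy_i$, has slopes of order only $1/n$. A sinusoid in $n^{-1/2}\sum_ix_iy_i$ has slopes of order $n^{-1/2}$, but their sign depends on a phase that the learner controls. We therefore add two blocks $u,v$, and use the teacher's costs to make them cancel that phase.

**Lemma 4.** *Let $x,y,u,v\in\{\pm1\}^n$ have independent coordinates, and let $0<\omega\le1/16$. Define*
$$S=\omega\sum_ix_iy_i,\qquad F=\frac1{2n}\sum_j\big(u_j\sin S+v_j\cos S\big).$$
*Let*
$$\Lambda=\sum_jr(\mathbb Eu_j,\,2\mathbb E\cos S)+\sum_jr(\mathbb Ev_j,\,-2\mathbb E\sin S)$$
*be the gap of the blocks $u,v$ under the costs $u_j\cos S$ and $-v_j\sin S$.*

*(i) We have $|F|\le1$, $|\partial_{y_i}F|\le2\omega$, and $|\partial_{u_j}F|,|\partial_{v_j}F|\le1/n$.*

*(ii) If $\operatorname{Var}S\le1$ and $\Lambda\le n/8$, then for every $i$ there is $\kappa_i\ge\omega/8$ with $\partial_{x_i}F=-\kappa_i\,\mathbb Ey_i$.*

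*Proof.* Let $\bar u=\frac1n\sum_j\mathbb Eu_j$, $\bar v=\frac1n\sum_j\mathbb Ev_j$ and $S_i=S-\omega x_iy_i$. The addition formulas and independence give
$$\partial_{x_i}F=-\kappa_i\mathbb Ey_i,\qquad\partial_{y_i}F=-\kappa_i\mathbb Ex_i,\qquad\kappa_i=\sin\omega\,\big(\bar v\,\mathbb E\sin S_i-\bar u\,\mathbb E\cos S_i\big).$$
Also $\partial_{u_j}F=\frac1n\mathbb E\sin S$ and $\partial_{v_j}F=\frac1n\mathbb E\cos S$. This proves (i).

For (ii), the definition of $r$ gives
$$\bar v\,\mathbb E\sin S-\bar u\,\mathbb E\cos S=|\mathbb E\cos S|+|\mathbb E\sin S|-\Lambda/n.$$
By the addition formula for the cosine,
$$|\mathbb E\cos S|+|\mathbb E\sin S|\ge\mathbb E\cos(S-\mathbb ES)\ge1-\tfrac12\operatorname{Var}S\ge\tfrac12.$$
Hence $\bar v\,\mathbb E\sin S-\bar u\,\mathbb E\cos S\ge3/8$. Replacing $S$ by $S_i$ changes this quantity by at most $2\omega\le1/8$. Thus $\kappa_i\ge\frac14\sin\omega\ge\omega/8$. ∎

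### 5.1 Proof of Theorem 1

**Part (a).** Let $q=k/T$. Consider a game with two players for each step, who choose classifiers $h_t$ and $h_t'$. Their choices define the policy $\pi$ that uses $h_t$ with probability $1-q$ and $h'_t$ with probability $q$. The first player pays $C_t^{\rm ref}(\pi,h_t)$, and the second pays $C_t^{\rm own}(\pi,h'_t)$.

Take a mixed equilibrium $(P_t,P'_t)_{t\le T}$ and set $\pi_t=(1-q)P_t+qP'_t$. By multilinearity, $P_t$ minimizes $C^{\rm ref}_t(\pi,\cdot)$ and $P'_t$ minimizes $C^{\rm own}_t(\pi,\cdot)$. The first fact gives $G^{\rm ref}\le qT=k$. By the second fact and (2), step $t$ contributes to $G^{\rm own}$ the amount
$$-\mathbb E_{s_t,\,h\sim P'_t}A(s_t,h(s_t))\le\Big(\mathbb E_{s_t,\,h\sim P'_t}A(s_t,h(s_t))^2\Big)^{1/2}\le\sqrt{\xi_t/q}.$$
The last inequality holds because $\pi_t\ge qP'_t$. Lemma 1 and Cauchy–Schwarz now give $G^{\rm own}\le\sqrt{T/(4q)}=T/(2\sqrt k)$.

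For the efficient version, go through the steps in order. Let $P_t$ be a classifier within $\varepsilon/T$ of minimizing $C_t^{\rm ref}(\pi,\cdot)$, and let $P_t'$ be uniform on the constants. Then $G^{\rm ref}\le k+\varepsilon$. Every action has probability at least $q/K$, so $\mathbb E A(s_t,h(s_t))^2\le K\xi_t/q$ for every $h$. Summing as before gives the claim.

**Part (b).** Let $n=\lfloor(T-1)/3\rfloor$, $k'=\min\{k,n/16\}$ and $\omega=1/(16\sqrt{k'})$. For large $T$ we have $k'\ge\max\{1,k/64\}$.

Divide the first $3n$ steps into blocks $x,u,v$, in that order, and fix $y=(1,\dots,1)$ in Lemma 4. Apply Lemma 3 with $\Delta=1$ and $f=F$. At the steps $x_i$, $u_j$ and $v_j$, take $g_t$ to be $x_i$, $u_j\cos S$ and $-v_j\sin S$, respectively. At any remaining steps take $g_t=0$.

Write $W=\sum_i\Pr[x_i=+1]$. Every policy satisfies
$$G^{\rm ref}=(2W+\Lambda)/16,\qquad\operatorname{Var}S\le4\omega^2W.$$
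Suppose $G^{\rm ref}\le k'/8$. Then $W\le k'\le n/16$, $\Lambda\le n/8$ and $\operatorname{Var}S\le1$. By Lemma 4(ii), the slope of each $x_i$ under learned roll-outs is at most $-\omega/64$. Therefore
$$G^{\rm own}\ge\frac\omega{64}(n-W)\ge\frac{n}{2048\sqrt k}.$$

Now let $k=1$ and let the policy be deterministic, so that $\operatorname{Var}S=0$. If $G^{\rm ref}\le n/128$, then again $W\le n/16$ and $\Lambda\le n/8$. The same argument gives $G^{\rm own}\ge n/2048$. ∎

### 5.2 Proof of Corollary 1

Both gaps are at most $T$. A deterministic minimizer of $J$ has $G^{\rm own}=0$, and exact forward training gives a deterministic policy with $G^{\rm ref}=0$. These policies have total gap at most $\beta T$ and $(1-\beta)T$, respectively. Together with the last sentence of Theorem 1, this proves the deterministic claim.

Let $k_*=((1-\beta)T/\beta)^{2/3}$. Then $\beta k_*=(1-\beta)T/\sqrt{k_*}$ is the middle term in the corollary. If $k_*\le T$, Theorem 1(a) gives total gap at most $\frac32\beta k_*$. If $k_*>T$, the bound $\beta T$ is already smaller than $\beta k_*$.

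For the lower bound, apply Theorem 1(b) with the point $k\in[1,T]$ nearest to $k_*$. Every policy has $\Gamma_\beta\ge c\min\{\beta k,(1-\beta)T/\sqrt k\}$. This minimum equals $(1-\beta)T$ if $k_*<1$, equals $\beta T$ if $k_*>T$, and equals $\beta k_*$ otherwise. ∎

### 5.3 Proof of Theorem 2

Let $V^*(s)$ be the least loss reachable from $s$. Along the trajectory of any policy,
$$Q^{\rm ref}(s_t,a_t)-\min_aQ^{\rm ref}(s_t,a)\le V^*(s_{t+1})+\Delta-V^*(s_t).$$
The sum telescopes, so every policy has $G^{\rm ref}\le1+\Delta T$. Local search gives $G^{\rm own}\le\varepsilon$ by Proposition 1. The first claim follows from $R_\beta\le\Gamma_\beta$.

We next check that line 3 of Algorithm 1 is feasible. Let $P^*$ minimize
$$\beta C_t^{\rm ref}(\pi,P)-\lambda\,\mathbb E_{s\sim d_\pi^t}\sum_a\log\big(P(a\mid s)+\gamma\big)$$
over distributions $P$ on $\mathcal H$. The derivative at $P^*$ toward the point mass on any $h$ is nonnegative. Rearranging this inequality gives
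$$\Psi_t(P^*,h)\le\lambda\,\mathbb E\sum_a\frac{P^*(a\mid s)}{P^*(a\mid s)+\gamma}\le\lambda K. \tag{3}$$

Now let $\pi$ be the output, fix $t$ and $h$, and write $p=\pi_t(h(s)\mid s)$. By the inequality of arithmetic and geometric means,
$$(1-\beta)\,|A(s,h(s))|\le\frac\lambda{p+\gamma}+\frac{(1-\beta)^2}{4\lambda}(p+\gamma)A(s,h(s))^2.$$
Under $d_\pi^t$, the mean of $(p+\gamma)A(s,h(s))^2$ is at most $\xi_t+\gamma$. By (2), step $t$ thus contributes at most
$$\max_h\Psi_t(\pi_t,h)+\frac{(1-\beta)^2}{4\lambda}(\xi_t+\gamma)$$
to the residual. Summing over $t$ and applying Lemma 1,
$$R_\beta\le\lambda KT+\frac\varepsilon2+\frac{(1-\beta)^2}{16\lambda}+\frac{(1-\beta)^2\gamma T}{4\lambda}\le\frac{1-\beta}2\sqrt{KT}+\varepsilon.$$
Appendix A bounds the number of roll-outs. ∎

### 5.4 Proof of Theorem 3

A player's *regret* in a mixed profile is the amount it could save by changing its own strategy. We use the following result.

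**Theorem A** (Rubinstein, 2016, Corollary 1.9). *There is a constant $\varepsilon_0\in(0,1)$ with the following property. Consider $n$-player games with two actions per player and payoffs in $[0,1]$, accessed by payoff queries at pure profiles. Any bounded-error randomized algorithm that finds a mixed profile in which all but an $\varepsilon_0$ fraction of the players have regret at most $\varepsilon_0$ needs $2^{\Omega(n)}$ queries.*

**The construction.** Let $n=\lfloor(T-1)/4\rfloor\ge256$, and take such a game. Let $D_i(x)\in[-1,1]$ be player $i$'s cost for $+1$ minus its cost for $-1$ when the others play $x_{-i}$. With $\sigma$ as in Lemma 3, set
$$\omega=n^{-1/2},\qquad\eta=\varepsilon_0^2/24,\qquad a=\beta\sigma,\qquad b=\min\{\eta a,\ (1-\beta)\omega/8\}.$$
Divide the first $4n$ steps into blocks $x,y,u,v$, in that order. Apply Lemma 3 with $f=\frac{8b}{(1-\beta)\omega}F$, which satisfies $|f|\le1$, and with the functions $g_t$ below. At any remaining steps take $g_t=0$.

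| step | $g_t$ | slope under mixed roll-outs |
|---|---|---|
| $x_i$ | $0$ | $(b/\omega)\,\partial_{x_i}F$ |
| $y_i$ | $y_iD_i(x)$ | $2a\,\mathbb ED_i(x)+(b/\omega)\,\partial_{y_i}F$ |
| $u_j$ | $u_j\cos S$ | $2a\,\mathbb E\cos S+(b/\omega)\,\partial_{u_j}F$ |
| $v_j$ | $-v_j\sin S$ | $-2a\,\mathbb E\sin S+(b/\omega)\,\partial_{v_j}F$ |

Each $g_t$ depends only on steps up to $t$, as required. By Lemma 3(ii), a roll-out can be simulated with $2n$ payoff queries. Examples and teacher calls need none.

**A small residual gives an equilibrium.** Suppose a policy has $R_\beta\le\eta bn$. Write $\mu_i=\mathbb Ex_i$, $\nu_i=\mathbb Ey_i$ and $d_i=\mathbb ED_i(x)$. When the game is played with the law of the block $x$, player $i$ has regret $r(\mu_i,d_i)$.

For the blocks $u$ and $v$, the second term of each slope has magnitude at most $b/(\omega n)\le b$. Since $r$ is $1$-Lipschitz in the slope,
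$$a\Lambda\le R_\beta+2bn\le3\eta an.$$
Thus $\Lambda\le n/8$. Also $\operatorname{Var}S\le\omega^2n=1$, so Lemma 4(ii) applies. The slope of $x_i$ is then $-\nu_i$ times a factor of at least $b/8$, and hence
$$\sum_ir(\mu_i,-\nu_i)\le8R_\beta/b\le8\eta n.$$
For the block $y$, the second term of each slope has magnitude at most $2b$. Hence
$$2a\sum_ir(\nu_i,d_i)\le R_\beta+2bn\le3\eta an.$$
Combining the last two bounds by Lemma 2 gives
$$\frac1n\sum_ir(\mu_i,d_i)\le11\eta\le\varepsilon_0^2/2. \tag{4}$$
Since $\sigma\ge(1+\Delta T)/(32T)$ and $n\ge T/5$, there is an absolute constant $c_1>0$ with
$$\eta bn\ge c_1\min\{\beta(1+\Delta T),(1-\beta)\sqrt T\}.$$

**Counting queries.** Suppose an algorithm violates the theorem for some $c\le c_1$. Then for every game, with probability more than $2^{-cT}$, its list contains a policy satisfying (4). Run it $\lceil n2^{cT}\rceil$ times. Except with probability $e^{-n}$, one of the resulting $O(n2^{2cT})$ candidates satisfies (4).

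For each candidate, estimate every $d_i$ to within $\varepsilon_0^2/4$ by sampling. By Hoeffding's inequality, $\operatorname{poly}(n)$ payoff queries per candidate make all estimates this accurate except with probability $e^{-n}$. Return the candidate with the smallest estimated average regret. Its true average regret is at most $\varepsilon_0^2$. By Markov's inequality, at most an $\varepsilon_0$ fraction of the players have regret above $\varepsilon_0$.

The procedure uses $\operatorname{poly}(n)\,2^{2cT}$ payoff queries. For small enough $c$ and large enough $T$, this contradicts Theorem A. ∎

### 5.5 Proof of Theorem 4

In a polymatrix game, each player's cost is a sum of pairwise terms.

**Theorem B** (Rubinstein, 2015). *There is a constant $\varepsilon_1>0$ such that, in polymatrix games with two actions per player and costs normalized to $[0,1]$, it is PPAD-hard to find a mixed profile in which every player has regret at most $\varepsilon_1$.*

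Take such a game with $n\ge2$ players and actions $0,1$. If each player $i$ plays $1$ with probability $p_i$, the slope of player $j$ is
$$D_j(p)=b_j+\sum_{i\ne j}b_{ij}p_i\in[-1,1],$$
where $|b_j|\le1$ and $|b_{ij}|\le2$. Set $\alpha=1-\beta$, $\theta=1/(8n^2)$ and $\kappa=\alpha\beta\theta/2$.

**The construction.** There are $M=n^2+2n+2$ equally likely sentences, listed below. Each has three biases $e_1,e_2,e_3$. Its gold tags are independent, and tag $t$ equals $0$ with probability $(1+e_t)/2$.

| sentence | biases $(e_1,e_2,e_3)$ |
|---|---|
| $X_i\ Y_j\ Z$, for $i\ne j$ | $(0,\ \kappa b_{ij}/\beta,\ -\kappa b_{ij}/\beta)$ |
| $X_i\ Y_i\ Z$ | $(\kappa,\ 2\kappa/\beta,\ -2\kappa/(\alpha\beta))$ |
| $O_0\ Y_j\ Z$ | $(1,\ 1/2,\ 0)$ |
| $O_1\ Y_j\ Z$ | $(-1,\ \kappa b_j,\ 0)$ |
| $U\ W_0\ Z$ | $(0,\ 1,\ 1/2)$ |
| $U\ W_1\ Z$ | $(0,\ -1,\ -1/2)$ |

All biases in the first two rows have magnitude at most $\theta$.

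The expected number of errors of a prediction $(a_1,a_2,a_3)$ is a constant plus $\sum_te_ta_t$. Scale all costs by $3M$. The slope of a context at position $t$ is then the sum, over sentences, of
$$\Pr[\text{the context is reached}]\cdot\Big(e_t+\alpha\sum_{\tau>t}e_\tau\big(\mathbb E[a_\tau\mid a_t\leftarrow1]-\mathbb E[a_\tau\mid a_t\leftarrow0]\big)\Big), \tag{5}$$
where $a_t\leftarrow a$ means that tag $t$ is set to $a$. Since $\mathcal H$ contains all maps, $3MR_\beta$ is the sum over contexts of the magnitude of the slope times the probability of the worse tag.

**The auxiliary contexts.** Suppose $3MR_\beta\le\eta\le1/16$. We apply (5) to four kinds of context in turn, with $z\in\{0,1\}$.

1. The slope at $O_0$ is at least $1/2$, and the slope at $O_1$ is at most $-1/2$. So $O_z$ receives tag $z$ except with probability $2\eta$.
2. Each context of $W_z$ favors tag $z$, with a slope whose magnitude is at least half the probability of reaching it. So $W_z$ receives tag $z$ except with probability $2\eta$.
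3. The slope at $Z$ after tag $0$ is at least $(1-2\eta)/2-\eta-n^2\theta\ge1/4$. Symmetrically, the slope after tag $1$ is at most $-1/4$. So in either context, $Z$ copies the previous tag except with probability $4\eta$.
4. The slope at $Y_j$ after tag $0$ is at least $(1-2\eta)/2-(2n+1)\theta\ge1/4$. So this context outputs $0$ except with probability $4\eta$.

**Recovering the equilibrium.** Let $p_i$ be the probability of tag $1$ at $X_i$, and let $q_j$ be the probability of tag $1$ at $Y_j$ after tag $1$. If the contexts in items 1, 3 and 4 never erred, (5) would give the slopes
$$\kappa(1-2q_i)\ \text{ at }X_i,\qquad\kappa D_j(p)\ \text{ at }Y_j\text{ after tag }1.$$
Each of these slopes involves at most $n+1$ sentences. Each term in (5) is bounded and multilinear in at most three of the error probabilities above. The true slopes therefore differ from the displayed ones by $O(n\eta)$.

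Put $\mu_i=2p_i-1$ and $\nu_i=2q_i-1$. Both $r(\mu_i,-\nu_i)$ and $r(\nu_i,D_i(p))$ are then $O(n\eta/\kappa)$. By Lemma 2, so is $r(\mu_i,D_i(p))$, which is the regret of player $i$ under $p$. This regret is at most $\varepsilon_1$ when $\eta$ is a small constant multiple of $\kappa/n$. The reduction thus works with $\varepsilon=\eta/(3M)=\Theta(\beta(1-\beta)/n^5)$. ∎

## A Details of the sampling step

We implement line 3 of Algorithm 1 by searching over sparse distributions, as in Dudík et al. (2011). Let $L=1+\lambda/\gamma^2$. For all $P$, $P'$ and $h$,
$$|\Psi_t(P,h)-\Psi_t(P',h)|\le L\;\mathbb E_{s\sim d_\pi^t}\sum_a|P(a\mid s)-P'(a\mid s)|.$$
Let $P'$ be the empirical distribution of $m$ independent draws from the distribution $P^*$ in (3). For every state $s$,
$$\mathbb E\sum_a|P^*(a\mid s)-P'(a\mid s)|\le\sum_a\sqrt{P^*(a\mid s)/m}\le\sqrt{K/m}.$$
Take $m=\lceil K(8TL/\varepsilon)^2\rceil$. Then some uniform distribution $P'$ on a multiset of $m$ classifiers has $\max_h\Psi_t(P',h)\le\lambda K+\varepsilon/(8T)$.

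There are at most $|\mathcal H|^{m+1}$ pairs consisting of such a distribution and a classifier $h$. One roll-in and $K$ teacher roll-outs give an unbiased estimate of $\Psi_t$ for all pairs at once, with values in $[-1,L]$. By Hoeffding's inequality and a union bound,
$$O\Big((TL/\varepsilon)^2\big(m\log|\mathcal H|+\log(T/\zeta)\big)\Big)$$
fresh roll-ins estimate all these values to within $\varepsilon/(8T)$, except with probability $\zeta/T$.

Choose as $\pi_t$ the sparse distribution with the smallest estimated maximum over $h$. Then $\max_h\Psi_t(\pi_t,h)\le\lambda K+3\varepsilon/(8T)$, as line 3 requires. Both $L$ and $m$ are polynomial in $T$, $K$ and $1/\varepsilon$, so Algorithm 1 is efficient.
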